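\documentclass[9pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newenvironment{pf}{\par\textit{\textbf{Proof.}}\ }{\hfill$\blacksquare$\par}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{A Short Stability Proof for Edge Laplacian-based Adaptive Formation Control with Unified Relative Error Performance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Zhao, Song, and Xie designed an adaptive formation controller that imposes prescribed bounds on the relative errors of high-order agents with matched parametric uncertainty. Their graph is a connected undirected graph, a directed spanning tree, or a directed cycle. This paper gives a short, self-contained stability proof for that controller. For all positive gains and all initial errors inside the bounds, one differential inequality shows that the solution is global, the bounds are respected, and the formation error tends to zero. The parameter estimates, the virtual controls, and all states except the absolute positions are uniformly bounded, and so is the input if the regressor is bounded with respect to position. The original theorem also asserts that the remaining signals are bounded. As a bound uniform in time, this assertion is false: we give an explicit solution with unbounded positions and inputs. We then prove that it becomes true, for all smooth regressors, when one local integrator per agent is added to the controller.
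\end{abstract}

\begin{IEEEkeywords}
Adaptive backstepping, cascade analysis, edge Laplacian, formation control, prescribed performance.
\end{IEEEkeywords}

\section{INTRODUCTION}
Formation control steers a multi-agent system to a given shape by means of local measurements. Sensing range and safety distance are properties of pairs of agents, so it is natural to prescribe a transient bound on every edge of the sensing graph.

Edgewise bounds were studied for single and double integrators in \cite{kara,mace,chen}, and for heterogeneous agents of relative degree one on undirected graphs in \cite{lee}. Restrepo \emph{et al.} \cite{res20,res21,res23} built strict Lyapunov functions for agreement under edge constraints, including on directed trees and cycles. Distance-based funnel constraints for high-order agents on undirected trees and rigid graphs were treated recently in \cite{schaa}.

Our subject is Theorem~1 of Li, Zhao, Song, and Xie \cite{li}. Building on \cite{zhao}, they handle asymmetric, one-sided, and global bounds with a single adaptive controller. Their analysis carries one Lyapunov function through all the backstepping steps. It estimates the first step separately for three types of graph, using spanning-tree coordinates and eigenvalues of state-dependent matrices. Some of those steps fail as written (Remark~\ref{rem:compare}), and none of them is needed. The contributions are the following.
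\begin{enumerate}
\item \textbf{One Estimate:} Theorem~\ref{T1} gives global existence, prescribed performance, and convergence for the unchanged controller on the three types of graph, from any initial error inside the bounds. The topology enters only through the elementary Lemma~\ref{L1}. The proof uses no reduced coordinates, no state-dependent eigenvalues, no relation among the gains, and no Barbalat lemma.
\item \textbf{Scope of the Boundedness Claim:} Theorem~\ref{T1} also gives uniform bounds on the closed-loop signals, except for the absolute positions and the signals that contain the regressor. Proposition~\ref{P1} shows that these can be unbounded. Thus this one clause of \cite[Theorem~1]{li}, read uniformly in time, is false.
\item \textbf{A Local Repair:} With one more integrator per agent, Theorem~\ref{T2} gives the entire conclusion claimed in \cite{li} under the original hypotheses.
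\end{enumerate}

The ingredients have precedents. The transformation and the controller are those of \cite{li}, and the function $U$ below is the usual one of adaptive backstepping \cite{krstic}. Treating the velocity error as a disturbance of the first-order loop is familiar from \cite{res23,schaa}. The cycle identity in Lemma~\ref{L1} is used in \cite{li}, whose graph analysis follows \cite{res21}. The tree weights are an instance of the classical diagonal stability of M-matrices \cite{berman}; compare the Lyapunov functions for directed trees in \cite{res20,res21}. Inequalities between transformed and relative errors occur in \cite{kara,mace,lli}, and pairing the edge forces with the edge errors is standard in passivity-based coordination \cite{arcak}. Here that pairing bounds both the Lyapunov function and the effect of the shrinking constraints by the norm of one vector, which is what shortens the proof.

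\emph{Notations:} We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\mathbf 1_N$ for the all-ones vector, and $\diag[X_i]$ for the block diagonal matrix with blocks $X_i$. Integrable and square integrable functions of time form the spaces $L^1$ and $L^2$. Statement and equation numbers of \cite{li}, and all comments on it, refer to its arXiv version.

\section{PRELIMINARIES}
\subsection{Graph \& Edge Laplacian}
The sensing graph has $N\ge2$ nodes and $m$ edges. Each undirected edge is given an arbitrary orientation. If edge $k$ is $(i,j)$, then column $k$ of the incidence matrix $E\in\mathbb R^{N\times m}$ has $+1$ in row $i$, $-1$ in row $j$, and zeros elsewhere. The in-incidence matrix $E_\odot$ retains only the entries $-1$. Put $B=E$ for an undirected graph and $B=E_\odot$ for a directed graph, so that $E^\top B$ is the edge Laplacian \cite{zelazo,li}.

\begin{assumption}\label{A1}
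The graph is connected and undirected, or is a directed spanning tree (with edges pointing away from the root), or is a directed cycle.
\end{assumption}

\begin{lemma}\label{L1}
Under Assumption~\ref{A1}, there are $\kappa>0$ and $Q=\diag[w_k]$ with all $w_k>0$ such that
\begin{equation}\label{graph}
(EQy)^\top By\ge\kappa\|EQy\|^2\quad\text{for all }y\in\mathbb R^m.
\end{equation}
\end{lemma}
\begin{pf}
For an undirected graph take $Q=I$ and $\kappa=1$. In the directed cases, let $\pi(k)$ be the edge that enters the initial node of edge $k$, and set $y_{\pi(k)}=0$ if that node is the root. Then $(E^\top By)_k=y_k-y_{\pi(k)}$, so
\begin{equation*}
2(EQy)^\top By=\sum_kw_k(y_k-y_{\pi(k)})^2+\sum_kw_k(y_k^2-y_{\pi(k)}^2).
\end{equation*}
For a cycle take $Q=I$. The first sum is $\|Ey\|^2$ and the second is zero. For a tree define $w_k=1+\sum_{l:\pi(l)=k}w_l$, starting at the leaves. The first sum is nonnegative and the second equals $\|y\|^2\ge\|EQy\|^2/\|EQ\|^2$.
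\end{pf}

\subsection{Problem Statement}
Agent $i$ has order $n\ge2$ and obeys
\begin{equation}\label{plant}
\begin{cases}
\dot x_{i,q}=x_{i,q+1},\quad q=1,\dots,n-1,\\
\dot x_{i,n}=u_i+\varphi_i^\top(x_{i,1},\dots,x_{i,n})\theta_i.
\end{cases}
\end{equation}
The regressor $\varphi_i:\mathbb R^n\to\mathbb R^{\nu_i}$ is smooth and known, and the constant $\theta_i\in\mathbb R^{\nu_i}$ is unknown. Let $x_q$, $u$, and $\theta$ be the vectors stacked over the agents, and let $\varphi=\diag[\varphi_i]$. The desired offsets $e^d\in\mathbb R^m$ are admissible, meaning that they lie in the range of $E^\top$. Hence the formation error
\begin{equation*}
\tilde e=E^\top x_1-e^d
\end{equation*}
also lies in that range, and $\dot{\tilde e}=E^\top x_2$.

\textit{\textbf{Control Objective:}} The goals set in \cite{li} are
\begin{enumerate}
\item[$\mathcal O_1$:] convergence of $\tilde e$ to zero with bounded closed-loop signals; and
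\item[$\mathcal O_2$:] the bound \eqref{bound} below, on every edge and at every time.
\end{enumerate}

\section{System and Performance Transformation}
\subsection{Unified Performance Function}
Let $\iota>0$, and let $\mathcal P_k:(-\iota,\iota)\to\mathbb R$ be a smooth odd bijection with $\mathcal P_k'>0$. We set $\mathcal P_k(\pm\iota)=\pm\infty$. The controller and theorem of \cite{li} use the case $\mathcal P_k(\eta)=\eta/\sqrt{1-\eta^2}$, $\iota=1$. The performance requirement is
\begin{equation}\label{bound}
\mathcal P_k(-\underline\delta_k\beta_k(t))<\tilde e_k(t)<\mathcal P_k(\overline\delta_k\beta_k(t)),\quad k=1,\dots,m,
\end{equation}
where $\underline\delta_k,\overline\delta_k\in(0,1]$ and
\begin{equation*}
\beta_k(t)=(\beta_{k0}-\beta_{kf})\exp(-\lambda_kt)+\beta_{kf}
\end{equation*}
with $0<\beta_{kf}<\beta_{k0}\le\iota$ and $\lambda_k>0$. All parameters may vary from edge to edge. One or both bounds may be infinite at $t=0$. In the global case $\underline\delta_k=\overline\delta_k=1$, $\beta_{k0}=\iota$, every initial error satisfies \eqref{bound}.

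\subsection{Transformed Error Dynamic Model}
Following \cite{li}, define
\begin{gather*}
\eta_k=\mathcal P_k^{-1}(\tilde e_k),\qquad\zeta_k=\eta_k/\beta_k,\qquad s_k=\zeta_k/d_k,\\
d_k=(\underline\delta_k+\zeta_k)(\overline\delta_k-\zeta_k).
\end{gather*}
Requirement \eqref{bound} says that $(\tilde e,\beta)$ belongs to the open set
\begin{equation*}
\Omega=\{(\tilde e,\beta)\in\mathbb R^m\times(0,\infty)^m:-\underline\delta_k<\zeta_k<\overline\delta_k\ \text{for all }k\}.
\end{equation*}
On $\Omega$ we have $0<d_k\le(\underline\delta_k+\overline\delta_k)^2/4\le1$, and
\begin{equation*}
\mu_k:=\frac{\mathrm ds_k}{\mathrm d\zeta_k}=\frac{\underline\delta_k\overline\delta_k+\zeta_k^2}{d_k^2},\qquad
W_k:=\frac{\partial s_k}{\partial\tilde e_k}=\frac{\mu_k}{\beta_k\mathcal P_k'(\eta_k)}.
\end{equation*}
Put $y_k=W_ks_k$ and $h_k=\mu_k\zeta_ks_k$. The chain rule gives
\begin{equation}\label{ds}
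s_k\dot s_k=y_k\dot{\tilde e}_k-(\dot\beta_k/\beta_k)h_k.
\end{equation}
Since $h_k=s_k^2(\underline\delta_k\overline\delta_k+\zeta_k^2)/d_k$ and also $h_k=y_k\eta_k\mathcal P_k'(\eta_k)$, we have
\begin{equation}\label{sector}
\underline\delta_k\overline\delta_ks_k^2\le h_k=r_k(\tilde e_k)\,y_k\tilde e_k.
\end{equation}
Here $r_k(\tilde e_k)=\eta_k\mathcal P_k'(\eta_k)/\mathcal P_k(\eta_k)$, with $r_k(0)=1$, is positive and continuous on $\mathbb R$. For the function used in \cite{li} it is $1+\tilde e_k^2$.

\section{Controller Design and Stability Analysis}
\subsection{Controller Design}
Fix gains $c_1,\dots,c_n>0$ and a symmetric positive definite matrix $\Gamma=\diag[\Gamma_i]$. With $z_q=x_q-\alpha_{q-1}$ for $q=2,\dots,n$, the controller of \cite{li} is
\begin{equation}\label{control}
\begin{aligned}
\alpha_1&=-c_1By,\\
\alpha_2&=-c_2z_2+\dot\alpha_1,\\
\alpha_q&=-c_qz_q-z_{q-1}+\dot\alpha_{q-1},\quad q=3,\dots,n,\\
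u&=\alpha_n-\varphi^\top\hat\theta,\qquad\dot{\hat\theta}=\Gamma\varphi z_n.
\end{aligned}
\end{equation}
For $n=2$ we follow Step~2 of \cite{li}, which has no term $z_1$. (The vector called $z_1$ there is indexed by edges and cannot be added to $u$.)

The derivatives $\dot\alpha_{q-1}$ are computed by the chain rule from $\dot{\tilde e}=E^\top x_2$, $\dot\beta_k=-\lambda_k(\beta_k-\beta_{kf})$, and $\dot x_j=x_{j+1}$ for $j<n$. By induction,
\begin{equation}\label{smooth}
\alpha_q=\alpha_q(\tilde e,\beta,x_2,\dots,x_q)\ \text{is smooth on }\Omega\times\mathbb R^{N(q-1)}.
\end{equation}

\subsection{Stability Analysis}
\begin{theorem}\label{T1}
Let Assumption~\ref{A1} hold and apply \eqref{control} to \eqref{plant}. For any initial state and parameter estimate such that \eqref{bound} holds at $t=0$, the following are true.
\begin{enumerate}
\item There is a unique solution on $[0,\infty)$, and it satisfies \eqref{bound} for all $t\ge0$. In particular, every closed-loop signal is bounded on every bounded time interval.
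\item $\tilde e(t)\to0$ as $t\to\infty$.
\item The signals $\tilde e$, $s$, $y$, $\hat\theta$, $x_2,\dots,x_n$, $z_2,\dots,z_n$, and $\alpha_1,\dots,\alpha_n$ are bounded on $[0,\infty)$. So are $\varphi$, $u$, and $\dot{\hat\theta}$, provided that $x_1$ is bounded or that each $\varphi_i$ is bounded on $\mathbb R\times K$ for every compact $K\subset\mathbb R^{n-1}$.
\end{enumerate}
\end{theorem}

\begin{pf}
By \eqref{smooth}, the closed loop is a smooth differential equation for $(x_1,\dots,x_n,\hat\theta,\beta)$ on the open set where $(\tilde e,\beta)\in\Omega$. It has a unique maximal solution on an interval $[0,\tau)$, and if $\tau<\infty$ this solution leaves every compact subset of that open set \cite[Appendix~C]{sontag}. We work on $[0,\tau)$. The letter $C$ denotes constants that may depend on the solution but not on $t$.

\textit{\textbf{Phase I} (backstepping errors).} Let $\tilde\theta=\theta-\hat\theta$ and $z_{n+1}=\varphi^\top\tilde\theta$. Then $\dot z_q=-c_qz_q+z_{q+1}-z_{q-1}$ for $q=2,\dots,n$, where the last term is absent for $q=2$. The cross terms cancel in the derivative of
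\begin{equation*}
U=\frac12\sum_{q=2}^n\|z_q\|^2+\frac12\tilde\theta^\top\Gamma^{-1}\tilde\theta,
\end{equation*}
which leaves $\dot U=-\sum_{q=2}^nc_q\|z_q\|^2$. Hence $z_2,\dots,z_n$ and $\hat\theta$ are bounded, and $z_2\in L^2$.

\textit{\textbf{Phase II} (edge errors).} Fix $t_0\in(0,\tau)$. The error $\tilde e$ is continuous on $[0,t_0]$, and $|\eta_k(t)|<\beta_k(t_0)<\iota$ for $t\ge t_0$. Thus $\tilde e$, and with it each $r_k(\tilde e_k)$, is bounded. With $Q$ from Lemma~\ref{L1}, set
\begin{equation*}
V=\frac12\sum_kw_ks_k^2,\qquad H=\sum_kw_kh_k,\qquad g=EQy.
\end{equation*}
The least-norm solution $p$ of $E^\top p=\tilde e$ satisfies $\|p\|\le C\|\tilde e\|$. Moreover $\sum_kw_ky_k\tilde e_k=g^\top p$, and every term of this sum is nonnegative by \eqref{sector}. Summing \eqref{sector} with the weights $w_k$ therefore gives
\begin{equation}\label{key}
V+H\le Cg^\top p\le C\|g\|\|\tilde e\|\le C\|g\|.
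\end{equation}
Let $b=\max_k|\dot\beta_k|/\beta_k$, which decays exponentially. Use \eqref{ds} with $\dot{\tilde e}=E^\top(z_2-c_1By)$, then \eqref{graph} and \eqref{key}, and then Young's inequality:
\begin{align}
\dot V&\le g^\top(z_2-c_1By)+bH\nonumber\\
&\le-c_1\kappa\|g\|^2+\|g\|(\|z_2\|+Cb)\nonumber\\
&\le-\tfrac12c_1\kappa\|g\|^2+f,\label{dV}
\end{align}
where $f=(\|z_2\|+Cb)^2/(2c_1\kappa)\in L^1$. Integration shows that $V$ is bounded and $g\in L^2$.

\textit{\textbf{Phase III} (continuation and limit).} Since $s_k$ is bounded, $\zeta_k$ stays in a compact subinterval of $(-\underline\delta_k,\overline\delta_k)$. Also $\tilde e$ is bounded and $\beta_k\in[\beta_{kf},\beta_{k0}]$, so $(\tilde e,\beta)$ stays in a compact subset of $\Omega$. By \eqref{smooth} and $x_q=z_q+\alpha_{q-1}$, the signals $y,\alpha_1,x_2,\alpha_2,\dots,x_n,\alpha_n$ are bounded, one after another. Since $\dot x_1=x_2$, the vector $x_1$ grows at most linearly. If $\tau$ were finite, the solution would thus remain in a compact subset of its domain. Hence $\tau=\infty$, which proves 1). Either proviso in 3) makes $\varphi$ bounded along the solution, so 3) follows from \eqref{control}.

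By \eqref{dV}, the nonnegative function $V(t)+\int_t^\infty f$ is nonincreasing, so $V$ has a limit. This limit is zero because $V\le C\|g\|\in L^2$. Finally, $|\eta_k|=\beta_kd_k|s_k|\le\iota|s_k|\to0$, so $\tilde e_k=\mathcal P_k(\eta_k)\to0$.
\end{pf}

\begin{remark}
The condition on $\varphi_i$ in 3) holds whenever the regressor does not depend on the position, as for the friction model simulated in \cite{li}. For agents in $\mathbb R^d$ with a bound on each coordinate, the same proof applies with $E\otimes I_d$, $B\otimes I_d$, and $Q\otimes I_d$. The weights belong to the analysis only, and no agent needs to know them.
\end{remark}

\begin{remark}\label{rem:compare}
The proof avoids three steps of \cite{li}.
\begin{enumerate}
\item Lemma~1 of \cite{li} states that the symmetric part of $E^\top E_\odot$ is positive definite for every directed spanning tree. For the tree with edges $(1,2),(2,3),(2,4),\dots,(2,7)$ and $y=[2,1,1,1,1,1]^\top$, however, $y^\top E^\top E_\odot y=4-5=-1$. This is why \eqref{graph} has weights.
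\item Equations (18) and (21) of \cite{li} express $s$ linearly through its entries on a spanning tree. On a directed cycle this means $\sum_ks_k=0$. That relation holds for $\tilde e$, but the nonlinear transformation does not preserve it. Estimate \eqref{key} uses the range condition for $\tilde e$ only.
\item The coefficients in (17), (19), and (22) of \cite{li} contain eigenvalues of state-dependent matrices, and the positivity conditions imposed there require a graph-dependent lower bound on $c_1c_2$. Keeping $U$ and $V$ separate removes the gain condition, and \eqref{key} replaces the eigenvalue estimates.
\end{enumerate}
\end{remark}

\section{DRIFT OF THE FORMATION}
This section is not used in the proof of Theorem~\ref{T1}. It shows that the exceptions in part 3) are necessary, and then removes them by a small change of the controller.

\subsection{An Unbounded Solution}
\begin{proposition}\label{P1}
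Let $n=2$, $e^d=0$, and $\Gamma=I$. For every graph in Assumption~\ref{A1}, all performance parameters, and all $c_1,c_2>0$, there are smooth regressors, parameters $\theta_i$, and a solution of \eqref{plant}, \eqref{control} with $\tilde e\equiv0$ along which $x_1$, $\varphi$, $u$, and $\dot{\hat\theta}$ are all unbounded.
\end{proposition}
\begin{pf}
For $\sigma\in\mathbb R$ let $v(\sigma)=\sech\sigma$, $\omega(\sigma)=\exp(2\sigma)$, and
\begin{equation*}
\rho(\sigma)=\Big(2-v(\sigma)^2+2c_2\int_\sigma^\infty v\Big)^{1/2},\qquad
\Phi=\rho\begin{bmatrix}\cos\omega\\ \sin\omega\end{bmatrix}.
\end{equation*}
Then $\rho\ge1$ and $-\Phi'^\top\Phi=-\rho\rho'=vv'+c_2v$. In particular, $\rho'$ is bounded. Give every agent the regressor $\varphi_i=-\Phi'(x_{i,1})$ and the parameter $\theta_i=[1,0]^\top$. Let $\sigma=\arsinh t$, so that $\dot\sigma=v(\sigma)$, and put
\begin{equation*}
x_{i,1}=\sigma,\qquad x_{i,2}=v(\sigma),\qquad\hat\theta_i=\theta_i-\Phi(\sigma).
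\end{equation*}
Here $\tilde e$, $s$, and $\alpha_1$ vanish identically, so $z_2=x_2$. The closed-loop equations reduce to $\dot x_{i,1}=x_{i,2}$, $\dot x_{i,2}=-c_2x_{i,2}+\varphi_i^\top\tilde\theta_i$, and $\dot{\hat\theta}_i=\varphi_ix_{i,2}$, and all three hold. Now $\sigma\to\infty$, $\|\varphi_i\|\ge2\omega\to\infty$, and $\|\dot{\hat\theta}_i\|\ge2\omega v\to\infty$. The input
\begin{equation*}
u_i=\dot x_{i,2}-\varphi_i^\top\theta_i=vv'+\rho'\cos\omega-2\omega\rho\sin\omega
\end{equation*}
is unbounded as well.
\end{pf}

\subsection{Removal of the Drift}
In this example $z_2$ is square integrable, but its integral diverges. Feeding that integral back is enough to prevent the drift. Choose $c_0>0$ and replace the second line of \eqref{control} by
\begin{equation}\label{repair}
\alpha_2=-c_2z_2-c_0\chi+\dot\alpha_1,\qquad\dot\chi=z_2.
\end{equation}
Agent $i$ integrates only $z_{i,2}$, which it already computes.

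\begin{theorem}\label{T2}
Let Assumption~\ref{A1} hold and apply \eqref{control}, modified by \eqref{repair}, to \eqref{plant} with arbitrary smooth regressors. If \eqref{bound} holds at $t=0$, then the solution is global, \eqref{bound} holds for all $t\ge0$, and $\tilde e\to0$. Moreover, all closed-loop signals, including $x_1$, $\chi$, $\varphi$, $u$, and $\dot{\hat\theta}$, are bounded on $[0,\infty)$.
\end{theorem}
\begin{pf}
Add $c_0\|\chi\|^2/2$ to $U$, and add $\chi$ to the state and to the arguments in \eqref{smooth}. The formula for $\dot U$ is unchanged, so $\chi$ is bounded, and the proof of Theorem~\ref{T1} applies word for word. It remains to bound $x_1$.

All differences $x_{i,1}-x_{j,1}$ are bounded, because $\tilde e$ is bounded and the underlying graph is connected. Also $\dot x_1-\dot\chi=\alpha_1$. It therefore suffices to find a nonzero vector $\ell$ with nonnegative entries such that $\ell^\top\alpha_1\in L^1$. For an undirected graph take $\ell=\mathbf 1_N$, and for a tree take the indicator vector of the root. In both cases $\ell^\top B=0$.

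For a cycle, note first that $\mathcal P_k$ is Lipschitz on a compact interval containing $0$ and all values of $\eta_k$. Hence $|\tilde e_k|\le C|\eta_k|\le C|s_k|$, and \eqref{key} gives $\|\tilde e\|^2\le CV\le C\|g\|\|\tilde e\|$. Thus $\tilde e\in L^2$. Next, $y_k=s_k\,\partial s_k/\partial\tilde e_k$, and $s_k$ vanishes when $\tilde e_k=0$. Taylor's formula at the limit point $(0,\beta_{kf})$ gives
\begin{equation*}
y_k=\gamma_k\tilde e_k+O\big(\tilde e_k^2+(\beta_k-\beta_{kf})^2\big),\quad\gamma_k=W_k(0,\beta_{kf})^2>0,
\end{equation*}
and the remainder is in $L^1$. Put $\ell_j=1/\gamma_k$, where $k$ is the edge entering node $j$. Since $\sum_k\tilde e_k=0$ around the cycle, $\ell^\top\alpha_1=c_1\sum_ky_k/\gamma_k\in L^1$.
\end{pf}

\section{Conclusion}
On connected undirected graphs, directed spanning trees, and directed cycles, the closed loop of \cite{li} can be analyzed as a cascade. The backstepping error $z_2$ is square integrable regardless of the edge dynamics. For initial errors inside the bounds, the single estimate \eqref{key} then yields prescribed performance and convergence for all positive gains. The absolute positions and the inputs need not be uniformly bounded under the original controller, but they are after the modification \eqref{repair}.

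\end{document}
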